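\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Vp}{V^{\mathrm p}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ins}[1]{\mathsf{#1}}

\begin{document}
\title{The General Innkeeper's Challenge Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mediator recommends arms of a Bayesian bandit to myopic agents, each of whom sees the arm and the reward of the previous agent. In a two-arm, two-state model, Bahar, Smorodinsky and Tennenholtz showed that an arbitrarily small budget suffices for asymptotically optimal welfare. We prove that it is undecidable whether this conclusion holds for a given finite instance. In fact, for every $\eta\in(0,1)$, no algorithm distinguishes instances where vanishing budgets attain the first-best welfare $1$ from instances where they attain at most $\eta$. The same is true for mediators that pay nothing, and both results hold whether or not agents know their place in line. The hard instances have correlated arms, exact indifferences, and rewards that rule out states. In contrast, the optimal welfare is computable for every positive expected budget. We construct a mediator that approaches the optimal welfare for any budget, using an arbitrarily small extra expected budget.
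\end{abstract}

\section{Introduction}

A recommendation system (a `mediator') learns only from the choices of its users (`agents'), and each agent cares only about his own reward. Kremer, Mansour and Perry \cite{KMP} showed that the mediator can explore nevertheless. It mixes exploratory recommendations with well-informed ones, and an agent who cannot tell them apart is willing to follow both. When agents see nothing of the past, this idea has grown into a general algorithmic theory \cite{MSS,MSSW}. For an arbitrary finite instance with deterministic rewards, Mansour, Slivkins, Syrgkanis and Wu \cite{MSSW} give a payment-free mediator that runs in polynomial time per round and is asymptotically as good as any other. With stochastic rewards they compete with all mediators whose incentive constraints hold with a fixed margin.

Real agents also see each other. Bahar, Smorodinsky and Tennenholtz \cite{BST} posed the simplest version of this difficulty, the \emph{innkeeper's challenge}, in which every agent sees the arm and the reward of the agent before him. They considered two states of nature, a safe arm, and an a priori better risky arm with binary rewards. For every positive budget they constructed an incentive compatible mediator that is nearly optimal in large populations. They took the intricacy of their construction as a sign that general settings would be hard. Two questions remained. For which instances does their theorem hold? And how should one design the mediator for a general instance?

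We answer both questions for finite instances, with any number of arms and an arbitrary prior. As in \cite{BST}, an indifferent agent follows the recommendation. Mean rewards lie in $[0,1]$.
\begin{itemize}
\item \emph{The instances for which the theorem of \cite{BST} holds have no effective characterization.} Fix $\eta\in(0,1)$. No algorithm can tell whether vanishing budgets attain the first-best welfare $1$ or attain at most $\eta$, even under the promise that one of these is the case. The states, arms and reward distributions can be fixed, so that the prior is the only input. The same holds with no budget at all. Both statements hold when agents know their place in line and when they do not (Theorem~\ref{thm:main}).
\item \emph{Any positive expected budget makes the problem solvable.} Given an instance, a budget $B$ and $\epsilon,\beta>0$, we compute a mediator that spends at most $B+\beta$ in expectation and is within $\epsilon$ of every mediator that spends $B$. If agents do not know their place, they may observe any fixed number of predecessors, and $\tilde O(1/(\epsilon\beta))$ agents suffice for a fixed instance. If they know their place, we prove the result for one observed predecessor (Theorem~\ref{thm:med}).
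\end{itemize}
Observation is the source of the difficulty: if agents see neither their predecessor nor their place, vanishing expected budgets attain the first best in every instance. We also find that small subsidies cannot be dispensed with in general. There are instances in which they raise the attainable welfare from at most $\eta$ to $1$ (Corollary~\ref{cor}).

Our hard instances have correlated arms, exact indifferences, and rewards that rule out some states. We do not know whether undecidability persists with independent arms or with rewards of full support.

The closest earlier work is \cite{BST}. Agents who see their neighbors' actions, but not their rewards, are studied in \cite{BST16}. Chakarov, Cohen and Srebro \cite{CCS} allow external information that is unknown to the mediator, and give instances where it defeats incentive compatible advice. Exploration through payments is studied in \cite{FKKK}. We know of no earlier undecidability result for incentivized exploration.

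Planning in partially observable Markov decision processes is well known to be inapproximable \cite{MHC}, but there the hidden state moves. With a static hidden state the value can be approximated, as shown for parity objectives in \cite{RS,CDRS}. Our state is static, and without incentive constraints the value would simply be the first best. We borrow Conway's form \cite{Conway} of Minsky's counter machines \cite{Minsky}, and the device of testing an equality by a square, which is common in work on probabilistic automata (e.g., \cite{BC}). We also use linear programs over occupation measures \cite{Altman} and the improvement principle of social learning \cite{BF,ADLO}.

\section{Model}

An \emph{environment} consists of a finite set of states $\Omega$, a finite set of arms $A$, and finitely supported reward distributions $p_a(\cdot|\omega)$ with means $\mu_a(\omega)\in[0,1]$. An \emph{instance} is an environment together with a full-support prior $q$. All numbers are rational. The state is drawn once, and given the state, each pull yields an independent reward. The first best is $\OPT=E\max_a\mu_a(\omega)$.

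There are $N$ agents, one at each stage. The agent at stage $t$ pulls an arm $a_t$ and receives $r_t$. His \emph{observation} $o_t$ lists the last $\min(w,t-1)$ arm--reward pairs. Unless stated otherwise $w=1$, as in \cite{BST}. Let $O$ be the finite set of observations, and let $o\oplus(a,r)$ be the observation that follows $o$ when $a$ is pulled and yields $r$.

The mediator sees all past arms and rewards and may toss coins. It commits to a rule that sends each agent a private message. The message includes a recommended arm and a nonnegative subsidy for pulling it. The rule that selects the arms is the mediator's \emph{policy}. We consider two cases.
\begin{itemize}
\item \emph{Hidden stages.} Agents arrive in uniformly random order, as in \cite{BST}. An agent knows only his observation and his message.
\item \emph{Public stages.} An agent also knows his stage, as in \cite{KMP,MSSW}.
\end{itemize}
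A mediator is \emph{incentive compatible} (IC) if each agent maximizes his conditional expected reward plus subsidy by complying, given that the others comply. It has \emph{budget} $B$ if its expected total payment is at most $B$. It has \emph{hard budget} $B$ if its total payment never exceeds $B$. Its \emph{welfare} is $\frac1N\sum_tU_t$, where $U_t=E\,r_t$.

Let $V(B)$ be the supremum of the welfare over all $N$ and all IC mediators with budget $B$ and hidden stages. Let $V(0^+)=\lim_{B\downarrow0}V(B)$. Define $\Vp(B)$ and $\Vp(0^+)$ in the same way for public stages. Clearly $\Vp\le V\le\OPT$.

An instance has the \emph{innkeeper property} if, with hidden stages, for all $\epsilon,\beta>0$ and all large $N$ there is an IC mediator with hard budget $\beta$ and welfare at least $\OPT-\epsilon$. This is the conclusion of the main theorem of \cite{BST}.\footnote{Near-optimality is required there in each state separately. This is equivalent, since the prior has full support and $\epsilon$ is arbitrary.} It implies $V(0^+)=\OPT$.

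The \emph{flow} of a policy at stage $t$ is $z_t(o,a,\omega)=\Pr(o_t=o,\,a_t=a,\,\omega)$, and its total flow is $z=\sum_tz_t$. The \emph{cost} of a flow is
\begin{equation}\label{eq:cost}
C(z)=\sum_{o,a}\ \max_{a'\in A}\ \sum_\omega z(o,a,\omega)\big(\mu_{a'}(\omega)-\mu_a(\omega)\big).
\end{equation}
With hidden stages this is the least budget that makes the policy IC (Lemma~\ref{lem:cost}). A recommendation is \emph{greedy} if it maximizes the posterior mean given the whole history. All norms are $\ell_1$ norms.

\section{The hard instances and the mediator}

\subsection{An informal description}

Suppose that a safe arm pays $3/5$, and that exactly one of three `doors' pays $1$ while the others pay $0$. No agent wants to try a random door. Suppose, however, that after each failed attempt the mediator privately finds the right door and recommends it to a later agent. An agent who cannot tell a first attempt from a second one then wins with probability $1/(1+\frac23)=\frac35$. Exploration breaks even exactly.

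The mediator can find the right door by using `work arms', which are unlocked by a failed attempt. Three log-likelihood ratios of its posterior act as integer registers, and each work arm is an instruction that shifts them. Agents accept these arms for free only if the instructions follow a given program. If the program runs forever, the right door is found with probability tending to one. If it halts, a positive fraction of the failed attempts is never repaid. However small this fraction is, exploration now runs at a loss that is proportional to its scale. A vanishing budget then buys a vanishing amount of exploration.

The mediator for positive budgets rests on a different observation. A long policy can hide costly recommendations among many others, so it cannot simply be truncated. But its flow is the sum of a short part, in which the learning takes place, and a stationary part, which matters only for incentives. The stationary part can be moved to an event of small probability. On that event the mediator pays to learn the state, and then keeps switching arms for long enough to make up for the small probability.

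\subsection{The hard instances}\label{sec:hard}

\begin{fact}[\cite{Minsky,Conway}]\label{fact}
There are an integer $P\ge1$, a set $H\subseteq\{0,\dots,P-1\}$, and integers $m_j\ge1$, $b_j\ge0$ for the residues $j\notin H$, with the following property. Let $g(Pl+j)=m_jl+b_j$ for $j\notin H$. Say that $n\ge0$ \emph{halts} if $n,g(n),g(g(n)),\dots$ reaches a number whose residue modulo $P$ is in $H$. Then it is undecidable whether $n$ halts.
\end{fact}

To see this, take a universal two-counter machine with $R$ lines. Encode line $s$ and counters $c,d$ as $R2^c3^d+s$, and let $P=6R$. The residue determines the line and which counters are zero. A step multiplies $2^c3^d$ by $1$, $2$, $3$, $\frac12$ or $\frac13$, so it has the stated form.

\medskip\noindent\textbf{Instructions.} There are three registers $v=(v_0,v_1,v_2)\in\mathbb Z^3$, initially $(-1,n,0)$. Instruction $i$ adds a vector $u_i$ to $v$. It may be executed at any $v$, and it is \emph{legal} at $v$ if its tests hold there.
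\begin{center}
\begin{tabular}{llll}
instruction & tests & update $u_i$ & type\\\hline
$\ins{idle}$ & none & $(0,0,0)$ & loop\\
$\ins{div}$ & $v_0=-1$ & $(0,-P,1)$ & loop\\
$\ins{enter}_j$, $j\notin H$ & $v_0=-1$, $v_1=j$ & $(j+1,\,b_j-j,\,0)$ & exit\\
$\ins{mul}_j$, $j\notin H$ & $v_0=j$ & $(0,m_j,-1)$ & loop\\
$\ins{leave}_j$, $j\notin H$ & $v_0=j$, $v_2=0$ & $(-j-1,0,0)$ & exit\\
$\ins{stop}_j$, $j\in H$ & $v_0=-1$, $v_1=j$ & $(0,0,0)$ & stop
\end{tabular}
\end{center}
For $\theta=(\theta_0,\theta_1,\theta_2)\in\{-1,0,1\}^3$ define
\[
\gamma_i(\theta)=\begin{cases}2^{\langle u_i,\theta\rangle-\|u_i\|}&\text{for a loop,}\\ 2^{\langle u_i,\theta\rangle-\|u_i\|-1}&\text{for an exit,}\\0&\text{for a stop.}\end{cases}
\]
Let $\tau_c(1)=2^{-c}$, $\tau_c(0)=-2$ and $\tau_c(-1)=2^c$. Let $T_i(\theta)$ be the sum of $\tau_c(\theta_l)$ over the tests `$v_l=c$' of $i$. Let $\pi_v$ be the product distribution with $\pi_v(\theta)\propto2^{\langle v,\theta\rangle}$.

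\medskip\noindent\textbf{States.} Fix an integer $K\ge8$ and put $M=K/4$. A state has six independent components. The first is $\theta\sim\pi_{(-1,n,0)}$. The others are uniform: two keys $x,y\in\{1,2\}$, two shares $h,h'\in\mathbb Z_3$, and a prize index $k\in\{1,\dots,K\}$.

\medskip\noindent\textbf{Arms.} A pull yields a payoff and \emph{shows} some components of the state.
\begin{itemize}
\item \emph{Safe arms} $S_1,S_2$. The arm $S_y$ pays $3/5$ and the other pays $1/5$. Both show $y$.
\item \emph{Doors} $D_j$, $j\in\mathbb Z_3$. The door $D_{h+h'}$ \emph{wins}: it pays $1$ and shows $k$. The other two \emph{lose}: they pay $0$ and show $(x,h)$.
\item \emph{Prize arms} $Z_1,\dots,Z_K$. The arm $Z_k$ pays $M$ and the others pay $0$. All show $k$.
\item \emph{Work arms} $W_{i,1},W_{i,2}$ for each instruction $i$. The one whose second index is not $x$ pays $0$ and shows $y$. With probability $\gamma_i(\theta)$, the arm $W_{i,x}$ is \emph{quiet}: it pays $1/2$ and shows $x$. Otherwise it is \emph{loud}: it shows $(y,h')$ and pays $9/20$ or $11/20$. The conditional mean of a loud payoff is
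\[
\tfrac12-\kappa T_i(\theta)\quad\text{for a loop},\qquad \tfrac12-\frac{\kappa T_i(\theta)}{1-\gamma_i(\theta)}\quad\text{otherwise.}
\]
Here $\kappa>0$ is a fixed rational, small enough that these means lie in $[\frac9{20},\frac{11}{20}]$.
\end{itemize}
To turn an outcome into a single reward, number the finitely many things that can be shown. Add to the payoff a fixed small multiple of that number, with an independent fair sign. The reward then determines the outcome, and the means are unchanged. We treat the signs as part of the mediator's coins. Finally, divide all rewards by $M$, so that the means lie in $[0,1]$ and $\OPT=1$.

Call this instance $J_n^+$, and let $J_n$ be the same instance without the stop instructions. In each family only the prior depends on $n$.

\subsection{Pseudo-code of the mediator}\label{sec:code}

Now take any instance and any $w\ge0$. Merge states that have the same reward distributions on all arms. The mediator has two parameters, a sample size $L$ and a probability $\lambda$.

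Imagine an oracle that announces $p_a(\cdot|\omega)$ after the $L$-th pull of arm $a$. From then on we call $a$ \emph{saturated}. The \emph{record} $d$ consists of these announcements and, for each arm, the counts of the reward values in its first $L$ pulls (or in all its pulls, if there are fewer). Pulls of a saturated arm carry no information. Hence the posterior, given the history and the announcements, is a function $q_d$ of the record.

The \emph{nodes} $s=(o,d)$, with $d$ a possible record, thus form a finite Markov decision process. Denote its transition probabilities by $\Pr(s'|s,a)$, and let $\val(s)=\max_a\sum_\omega q_d(\omega)\mu_a(\omega)$. For a fixed instance and $w$, the number of nodes is polynomial in $L$.

Let $\mathcal K$ be the cone of \emph{circulations}: the vectors $\xi\ge0$ such that
\[
\sum_a\xi(o,a,\omega)=\sum_{o',a',r:\ o'\oplus(a',r)=o}\xi(o',a',\omega)\,p_{a'}(r|\omega)\qquad\text{for all }o,\omega.
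\]
For a distribution $\nu$ on nodes, $\LP(\nu,B)$ is the following linear program, and also its value. The variables are $\alpha(s,a)\ge0$, $e(s)\ge0$ and $\xi\in\mathcal K$. Write $z^\alpha(o,a,\omega)=\sum_d\alpha((o,d),a)\,q_d(\omega)$. The program maximizes $\sum_se(s)\val(s)$ subject to $C(z^\alpha+\xi)\le B$ and
\begin{equation}\label{eq:bal}
e(s)+\sum_a\alpha(s,a)=\nu(s)+\sum_{s',a}\alpha(s',a)\Pr(s|s',a)\qquad\text{for all }s.
\end{equation}
It is feasible, since we may take $e=\nu$ and $\alpha=\xi=0$. By default $\nu$ is the point mass $\nu_0$ on the empty observation and record. We also allow the mediator to take over from another policy at some stage. Then $\nu$ is the distribution of the node at that stage.

The real mediator has no oracle. After $L$ pulls of $a$, it \emph{estimates} the announcement as the candidate $p_a(\cdot|\omega)$ closest to the empirical distribution. Let $p_*$ be the least positive reward probability, and let $\Lambda=\lceil(|A|L+1)\,|O|\,p_*^{-|O|}\rceil$.

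\begin{center}\textbf{The mediator $\mathrm{MED}(B,L,\lambda)$}\end{center}
\begin{enumerate}
\item \emph{Initiation.}
\begin{itemize}
\item Solve $\LP(\nu,B)$. Write $(\alpha,e)$ as a convex combination $(\alpha^0,e^0)$ of vertices of the polyhedron $\{(\alpha,e)\ge0:\eqref{eq:bal}\}$, plus a recession direction. Each vertex is a \emph{rule} that prescribes an arm, or termination, at each node it visits (Lemma~\ref{lem:short}).
\item Put $z^0=z^{\alpha^0}$. Let $\xi^0$ be a basic optimal solution of the linear program $\min_{\xi\in\mathcal K}C(z^0+\xi)$.
\item Go to step 3 with probability $\lambda$, and otherwise to step 2.
\end{itemize}
\item \emph{Survey phase.} Draw a rule according to its weight in the convex combination. Follow it, using estimated announcements, until it terminates or $2\Lambda L$ stages have passed. Go to step 4.
\item \emph{Switching phase.}
\begin{itemize}
\item Pull every arm $L$ times afresh, and find the state $\hat\omega$ that matches the estimates.
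\item Draw an imaginary observation $\hat o$ with probability proportional to $\sum_a\xi^0(\hat o,a,\hat\omega)$.
\item Repeat $\lfloor\|\xi^0(\cdot,\cdot,\hat\omega)\|/(\lambda q(\hat\omega))\rfloor$ times: recommend $a$ with probability proportional to $\xi^0(\hat o,a,\hat\omega)$, observe $r$, and replace $\hat o$ by $\hat o\oplus(a,r)$.
\end{itemize}
\item \emph{Exploitation phase.} Announce this phase, recommend greedily, and pay nothing.
\end{enumerate}
If an operation in step 2 or 3 is undefined, go to step 4. Agents are not told which of steps 2 and 3 is running. Let $z$ be the combined flow of these two steps. During them, an agent who observes $o$ and is recommended $a$ is offered the $(o,a)$ term of $C(z)$ divided by $\sum_\omega z(o,a,\omega)$.

\section{Main Results and Proof Sketch}

\begin{theorem}\label{thm:main}
Let $w=1$ and $\eta\in(0,1)$. Let $F$ be any one of $V(0^+)$, $V(0)$, $\Vp(0^+)$, $\Vp(0)$. There are a fixed finite environment and a computable sequence of priors $q_0,q_1,\dots$ such that:
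\begin{enumerate}
\item under every $q_n$ we have $\OPT=1$, and either $F=1$ or $F\le\eta$;
\item it is undecidable, given $n$, which of the two holds.
\end{enumerate}
For $F=V(0^+)$, the instances of the sequence with $F=1$ have the innkeeper property. In particular, the innkeeper property is undecidable.
\end{theorem}

\begin{theorem}\label{thm:med}
Let a finite instance and rationals $B\ge0$ and $\epsilon,\beta\in(0,1)$ be given. Budgets are in expectation.
\begin{enumerate}
\item Suppose that stages are hidden and $w\ge0$ is arbitrary. One can compute $L$ and $\lambda$ such that $\mathrm{MED}(B,L,\lambda)$ is IC, has budget $B+\beta$, and has welfare at least $V(B)-\epsilon$, for all
\[
N\ge\frac{c}{\epsilon\beta}\log^2\frac2{\epsilon\beta}.
\]
The constant $c$ is computable from the instance and $w$.
\item Suppose that stages are public and $w=1$. One can compute $N'$ and a mediator that is IC, has budget $B+\beta$, and has welfare at least $\Vp(B)-\epsilon$, for all $N\ge N'$.
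\end{enumerate}
If $B>0$, then $V(B)$ in the first case and $\Vp(B)$ in the second can be computed to any given accuracy.
\end{theorem}

By Theorem~\ref{thm:main}, the extra $\beta$ cannot be removed when $B=0$ and $w=1$. We make no claim that $c$ is polynomial in the size of the instance.

\begin{corollary}\label{cor}
Suppose that stages are hidden.
\begin{enumerate}
\item If $w=0$, then $V(0^+)=\OPT$ in every instance.
\item If $w=1$, then for every $\eta>0$ some instance with $\OPT=1$ has the innkeeper property and $V(0)\le\eta$.
\item If $w=1$, then among instances with $V(0)=1$, no computable function of the instance bounds the population that a payment-free IC mediator needs to reach welfare $1/2$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Sketch of proof.} Lemma~\ref{lem:machine} relates halting to the price of obtaining a loud outcome. Lemma~\ref{lem:yes} turns a legal computation into an IC mediator. The main step is the converse, Lemma~\ref{lem:no}, which must hold for all mediators and all $N$. A mediator could learn the state on a rare event and then use that event repeatedly to disguise illegal instructions. We show that each such use needs another lost door or another costly pull, and that the break-even condition leaves no room for these. Lemmas~\ref{lem:delay} and~\ref{lem:public} handle public stages. For Theorem~\ref{thm:med}, Lemma~\ref{lem:upper} shows that the linear program bounds every mediator, and Lemmas~\ref{lem:short} and~\ref{lem:impl} show that $\mathrm{MED}$ nearly attains this bound.

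\section{Appendix: Proofs}

\subsection{The cost of a policy}

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item The least budget that makes a policy IC is $C(z)$ with hidden stages and $\sum_tC(z_t)$ with public stages.
\item Every term of \eqref{eq:cost} is nonnegative. The function $C$ is positively homogeneous, subadditive and $1$-Lipschitz.
\item Greedy recommendations have zero cost. A greedy stage earns, in expectation, at least as much as any arm chosen on the basis of the earlier history.
\item For $B>0$ we have $V(B+\beta)\le V(B)+\beta/B$, and likewise for $\Vp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $o,a,a'$ and sum the IC inequalities over all messages that recommend $a$. This shows that the expected payments made at $(o,a)$ are at least the $(o,a)$ term of $C(z)$. Conversely, it suffices to offer that term divided by $\sum_\omega z(o,a,\omega)$. With public stages, argue separately for each $t$.

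(2) This follows from \eqref{eq:cost}, since $a'=a$ is allowed and $|\mu_{a'}-\mu_a|\le1$.

(3) A greedy arm is optimal conditional on each history. Sum over the histories.

(4) Run a policy of cost at most $B+\beta$ with probability $B/(B+\beta)$, and be greedy otherwise.
\end{proof}

By (3), appending greedy stages to a policy neither raises its cost nor lowers its welfare. Note also that for a fixed $N$ the optimal policy can be found by a finite linear program. Its variables are the products of the policy's choice probabilities along each history, and the flows are linear in them.

The next lemma passes from hidden to public stages. For $w=1$ and $t\ge2$ let
\[
\chi_t=E\big[\max_aE(\mu_a(\omega)\mid o_t)\big]-U_{t-1}.
\]
This is the cost of telling agent $t$ to copy his predecessor. By \eqref{eq:cost},
\begin{equation}\label{eq:improve}
\chi_t\le C(z_t)+U_t-U_{t-1}.
\end{equation}

\begin{lemma}\label{lem:delay}
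Let $w=1$ and $t_0\ge2$. Take a policy with $t_0-1+m$ stages, and let $z'$ be the flow of its last $m\ge1$ stages. For every integer $T\ge1$ there is a policy with $T$ more stages, whose last stage earns at least as much as the last stage of the given policy, and whose cost with public stages is at most
\[
\sum_{t<t_0}C(z_t)+T\chi_{t_0}+C(z')+2m^2/T.
\]
\end{lemma}

\begin{proof}
Draw $Y$ uniformly from $\{0,\dots,T-1\}$. After stage $t_0-1$, repeat its arm $Y$ more times. Then resume the given policy as if the latest reward had been $r_{t_0-1}$. When that policy ends, be greedy. Rewards are independent given the state, so the joint distribution of the state and the edited history does not depend on $Y$. The flow at stage $t_0+j$ is therefore the sum of three terms:
\begin{itemize}
\item $\Pr(Y>j)$ times the flow of copying at stage $t_0$;
\item $\frac1T\sum z_{t_0+i}$, summed over $0\le i<m$ with $0\le j-i<T$;
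\item a greedy flow.
\end{itemize}
The first terms cost at most $T\chi_{t_0}$ in total. The second term equals $z'/T$ when $m-1\le j\le T-1$. It is nonzero for at most $2m$ other values of $j$, and for these its norm is at most $m/T$. The last stage is always greedy. Now apply Lemma~\ref{lem:cost}.
\end{proof}

\subsection{Computing with the posterior}

In this subsection and the next three, payoffs and subsidies are measured before the division by $M$.

Suppose that the belief about $\theta$ is $\pi_v$. A quiet pull of $W_{i,x}$ changes it to $\pi_{v+u_i}$. Let $\Delta_i(v)$ be $1/2$ minus the mean payoff of $W_{i,x}$ under $\pi_v$. We have
\begin{equation}\label{eq:test}
E_{\pi_v}\tau_c(\theta_l)=\frac{2^{v_l-c}+2^{c-v_l}-2}{2^{v_l}+1+2^{-v_l}}.
\end{equation}
This is zero if $v_l=c$ and positive otherwise, and it has positive limits as $v_l\to\pm\infty$. There are finitely many tests. So there is $f>0$ such that \eqref{eq:test} is at least $f$ for every failed test and every $v\in\mathbb Z^3$.

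For a loop, $T_i$ depends only on $\theta_0$ and $\gamma_i$ only on $(\theta_1,\theta_2)$, and these are independent under $\pi_v$. Hence
\begin{equation}\label{eq:deficit}
\Delta_i(v)=\begin{cases}\kappa\,E_{\pi_v}T_i\cdot E_{\pi_v}(1-\gamma_i)&\text{for a loop,}\\ \kappa\,E_{\pi_v}T_i&\text{otherwise.}\end{cases}
\end{equation}
In particular $\Delta_i(v)\ge0$, with equality exactly when $i$ is legal at $v$.

Let $\sigma=(i_1,\dots,i_m)$ be a sequence of instructions, and let $v^0=(-1,n,0),v^1,\dots$ be the successive register values. Call $\sigma$ legal if each $i_t$ is legal at $v^{t-1}$. Starting from the prior, pull the corresponding arms $W_{i,x}$ until one is loud. Let $Q(\sigma)$ be the probability that all $m$ pulls are quiet. The expected sum of $(\frac12-\text{payoff})$ over the pulls made is
\[
\Delta(\sigma)=\sum_{t=1}^mQ(i_1,\dots,i_{t-1})\,\Delta_{i_t}(v^{t-1}).
\]
Let $\delta_N$ be the minimum of $Q(\sigma)+\Delta(\sigma)$ over sequences of length at most $N$ that are available in the instance. The empty sequence gives $\delta_N\le1$.

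\begin{lemma}\label{lem:machine}
\begin{enumerate}
\item If $n$ does not halt, there are legal sequences without stops for which $Q$ is arbitrarily small. Moreover $\delta_N>0$ for all $N$, in both $J_n$ and $J_n^+$.
\item If $n$ halts, then $J_n^+$ has a legal sequence with $Q=0$, whose only stop is its last instruction.
\item If $n$ halts, then $\inf_N\delta_N>0$ in $J_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Idle instructions affect neither $Q$ nor $\Delta$, so we delete them. For $j\notin H$, the legal block $\ins{div}^l\,\ins{enter}_j\,\ins{mul}_j^l\,\ins{leave}_j$ leads from $(-1,Pl+j,0)$ to $(-1,g(Pl+j),0)$. The \emph{honest sequence} is the concatenation of these blocks. If a number $Pl+j$ with $j\in H$ is reached, the honest sequence ends with $\ins{div}^l$, after which $\ins{stop}_j$ is legal. This proves (2).

By the table, the only other legal way to depart from the honest sequence is to run a loop once too often. This leads to one of two \emph{traps}:
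\[
\text{(A)}\quad v_0=-1,\ v_1<0<v_2;\qquad\qquad\text{(B)}\quad v_0\ge0,\ v_2<0<v_1.
\]
In a trap only that same loop is legal, and it keeps the registers in the trap.

(1) The honest sequence has infinitely many exits, and each is quiet with probability at most $1/2$. So $Q\to0$ along its prefixes. No legal sequence contains a stop, so every legal sequence has $Q>0$. In any other sequence, the first illegal instruction is reached with positive probability, so $\Delta>0$. There are finitely many sequences of length at most $N$.

(3) Let $m$ be the length of the honest sequence. Since there are no stops, $p_0=(\min_{i,\theta}\gamma_i(\theta))^{m+1}$ is positive. A sequence of length at most $m+1$ has $Q\ge p_0$. A longer sequence $\sigma$ departs from the honest one within its first $m+1$ instructions. If the departing instruction is illegal, then $\Delta(\sigma)$ is at least $p_0$ times one of finitely many positive numbers.

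Otherwise $\sigma$ enters a trap, and it gets there quietly with probability at least $p_0$. In trap (A), let $\Theta=\{\theta_1=-1,\theta_2=1\}$ and call $\ins{div}$ \emph{aligned}. In trap (B), let $\Theta=\{\theta_1=1,\theta_2=-1\}$ and call all the $\ins{mul}_j$ aligned. In both cases:
\begin{itemize}
\item $\pi_v(\Theta)\ge1/9$ for every $v$ in the trap;
\item aligned instructions keep the registers in the trap, and have $\gamma_i=1$ on $\Theta$;
\item all other instructions are illegal in the trap, and have $\gamma_i\le1/2$ on $\Theta$.
\end{itemize}
Consider the maximal block of aligned instructions that follows the entry into the trap. It is passed quietly with conditional probability at least $1/9$. If $\sigma$ ends there, then $Q(\sigma)\ge p_0/9$. If not, the next instruction has $\Delta_i(v)\ge\kappa f/18$ by \eqref{eq:deficit}, so $\Delta(\sigma)\ge p_0\kappa f/162$. None of these bounds depends on $\sigma$.
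\end{proof}

\subsection{When exploration breaks even}

\begin{lemma}\label{lem:yes}
Let $\sigma$ be a legal sequence in $J_n$ or $J_n^+$, let $Q=Q(\sigma)$, and let $N\ge|\sigma|+6$. With hidden stages there is an IC mediator with hard budget $Q$ under which, with probability at least $1-Q$, all agents from stage $|\sigma|+6$ on pull $Z_k$. It pays nothing to the first two agents, and it remains IC if agents are told whether their stage is $1$, $2$ or later.
\end{lemma}

\begin{proof}
Recommend $S_1$, then $S_y$, and then a uniformly random door. If the door loses, the mediator knows $x$ and $h$, and it executes $\sigma$ until a pull is loud. It then knows $h'$ as well, and recommends $S_y$ followed by $D_{h+h'}$. If all of $\sigma$ is quiet, it recommends $W_{\ins{idle},x}$ forever. After a winning door it recommends $Z_k$ forever. Each door recommendation carries the subsidy $Q/2$, and nothing else is paid. Only incentive compatibility needs proof.

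An agent who is shown $k$ is recommended the best arm. Every other agent values each prize arm at $M/K=1/4$. There are four kinds of such agents.
\begin{enumerate}
\item The first agent values $S_1$ and $S_2$ at $2/5$, doors at $1/3$, and work arms at no more than $11/40$.
\item A later agent who is recommended $S_y$ gets $3/5$, and no safe or work arm pays more. The event that a uniformly random door loses is independent of the state. So $h$ is uniform given his information, even if he is shown $h'$. He values each door at $1/3$.
\item An agent who is recommended a work arm would comply even if he saw everything from stage $3$ on. He would value the recommended arm at $1/2$ and every work arm at no more than $1/2$, by \eqref{eq:deficit}. He would value doors at no more than $1/2$. He would still know nothing about $y$, and so would value the safe arms at $2/5$.
\item An agent who is recommended $D_j$ has seen a pull of $S_y$. For each $(y,j)$, the expected number of first attempts is $1/6$, and these win with probability $1/3$. The expected number of second attempts is $\frac16\cdot\frac23(1-Q)$, and these always win. So $D_j$ is the best door for him, and it wins with probability
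\[
\frac{\frac13+\frac23(1-Q)}{1+\frac23(1-Q)}=\frac35-\frac{4Q}{5(5-2Q)}\ge\frac35-\frac Q2.
\]
With the subsidy he gets at least $3/5$, and no other arm gives him more.\qedhere
\end{enumerate}
\end{proof}

\subsection{When exploration runs at a loss}

\begin{lemma}\label{lem:no}
In $J_n$ or $J_n^+$, suppose that $\delta_N>0$. Every IC mediator with $N$ agents, hidden stages and budget $B$ has welfare at most $\frac35+c_KB/\delta_N$, where $c_K$ depends only on $K$.
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ depend only on $K$. Parts (1) and (2) of Lemma~\ref{lem:cost} give the following principle.
\begin{quote}
$(*)$ Fix a set of pairs $(o,a)$ and an alternative arm for each. The expected gain from the alternatives, summed over all stages at which these pairs occur, is at most $B$.
\end{quote}
Every nonempty observation shows exactly one of $y$, $x$ and $k$. Call it a \emph{safe}, \emph{work} or \emph{prize observation} accordingly. The agent can then secure $3/5$, $1/2$ or $M$, by pulling $S_y$, $W_{\ins{idle},x}$ or $Z_k$ respectively.

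\medskip\noindent\emph{Step 1: irregular pulls.} Call a pull \emph{irregular} if it is
\begin{enumerate}
\item[(i)] a non-safe arm at stage $1$;
\item[(ii)] a work arm after a safe observation;
\item[(iii)] any arm other than $Z_k$ after a prize observation; or
\item[(iv)] a prize arm after a safe or work observation.
\end{enumerate}
In cases (i)--(iii), deviating to $S_1$, $S_y$ or $Z_k$ gains at least $1/20$ in expectation. By $(*)$, the expected number of these pulls is at most $20B$.

A pull of type (iv) made before $k$ has ever been shown has conditional mean $1/4$, so deviating gains at least $1/4$. At any other pull of type (iv), deviating loses at most $M$. Between such a pull and the latest earlier showing of $k$ there is a pull of type (iii). These pulls of type (iii) are distinct, because a prize arm itself shows $k$. So the second kind of type (iv) pull has expected number at most $20B$, and by $(*)$ the first kind has expected number at most $4(1+20M)B$. The expected number $I$ of all irregular pulls is therefore $O(B)$.

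\medskip\noindent\emph{Step 2: doors.} Let $G$ be the event that some non-safe arm is pulled, and that the first such pull is a door at a stage $t\ge2$. Call this pull the \emph{first attempt}. It follows a safe observation, and it loses with conditional probability $2/3$. Outside $G$, the first non-safe pull, if there is one, is irregular of type (i), (ii) or (iv). Put
\[
\phi=\Pr(G),\qquad\psi=\Pr(G\text{ and no door ever wins}).
\]
Let $n_s^+$ and $n_w^+$ be the expected numbers of winning door pulls after safe and work observations. Let $n_s^-$ and $n_w^-$ be the corresponding numbers of losing door pulls, not counting the first attempt.

Between any two wins counted in $n_s^++n_w^+$ there is a pull of type (iii). Hence
\[
n_s^++n_w^+\le\phi-\psi+I.
\]
Apply $(*)$ to the doors pulled after safe observations, and then to those pulled after work observations:
\[
\tfrac35\big(\tfrac23\phi+n_s^-\big)-\tfrac25n_s^+\le B,\qquad\tfrac12\big(n_w^--n_w^+\big)\le B.
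\]
Substitute the bound on $n_s^+$ into the first inequality. The terms in $\phi$ cancel, and we get
\[
3n_s^-+2\psi+2n_w^+\le5B+2I.
\]
So $\psi$, $n_s^-$, $n_w^+$ and $n_w^-$ are all $O(B)$. Let $\ell$ be the expected number of losing door pulls other than the first attempt. Then $\ell\le n_s^-+n_w^-+I=O(B)$.

\medskip\noindent\emph{Step 3: sessions.} A \emph{session} is a maximal block of consecutive stages at which an arm $W_{i,x}$, with the correct key, is pulled after a work observation. Let $G'$ be the event that $G$ holds and the first attempt loses, so that $\Pr(G')=2\phi/3$. On $G'$, the \emph{main session} is the one, possibly empty, that starts right after the first attempt. Every other session comes right after another losing door or after an irregular pull of a work arm. The expected number of other sessions is thus at most $\ell+I=O(B)$.

All pulls of a session, except perhaps the last, are quiet and pay exactly $1/2$. So the sum of $(\frac12-\text{payoff})$ over a session is at least $-1/20$, whatever the mediator knows and however long the session lasts. By $(*)$, with the alternative $W_{\ins{idle},x}$, the expected sum over all sessions is at most $B$. The expected sum over the main session is therefore at most $B+(\ell+I)/20$.

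Condition on $G'$, on the mediator's coins, and on the history up to and including the first attempt. These are independent of $\theta$. They determine the sequence $\sigma$ that the main session executes as long as its pulls are quiet, and $|\sigma|\le N$. We have shown that
\begin{equation}\label{eq:D}
E[\mathbf 1_{G'}\Delta(\sigma)]=O(B).
\end{equation}

\medskip\noindent\emph{Step 4: a quiet main session is unlikely.} Suppose that $G'$ holds and the main session has no loud pull. Then one of the following happens.
\begin{itemize}
\item No second door is pulled. This has probability at most $\psi$.
\item A loud pull precedes the second door. That pull is irregular or belongs to another session, so this has probability $O(B)$.
\item A second door is pulled before any loud pull. At that moment two doors are equally likely to win, so the pull loses with conditional probability at least $1/2$. This case has probability at most $2\ell$.
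\end{itemize}
Hence $E[\mathbf 1_{G'}Q(\sigma)]=O(B)$. Adding \eqref{eq:D} gives $\frac23\phi\,\delta_N=O(B)$.

Finally, some non-safe arm is pulled with probability at most $\phi+I$. So the welfare is at most $\frac35+M(\phi+I)$. Since $\delta_N\le1$, the lemma follows.
\end{proof}

\subsection{Public stages without money}

Define $J_n'$ by modifying $J_n^+$ as follows. Remove the key $x$, and keep one work arm $W_i$ for each instruction, with the quiet probabilities and payoffs of $W_{i,x}$. The other payoffs are unchanged, but different components are shown:
\begin{itemize}
\item a quiet pull shows nothing;
\item a loud pull shows $(y,h)$ if the instruction is a stop, and only $y$ otherwise;
\item a safe arm shows $(y,h')$, and a losing door shows $(y,h)$;
\item winning doors and prize arms show $k$, as before.
\end{itemize}

\begin{lemma}\label{lem:public}
Consider $J_n'$ with public stages and no payments. If $n$ does not halt, every IC mediator has welfare at most $3/5$. If $n$ halts, there is an IC mediator under which all agents from some fixed stage on pull $Z_k$.
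\end{lemma}

\begin{proof}
Suppose that $n$ does not halt. We show by induction on the stage that, almost surely, the history consists of a legal sequence of work arms, all quiet except perhaps the last, followed by safe arms.

A legal sequence has no stop, so such a history says nothing about $h$ or $k$. Doors are worth $1/3$ and prize arms $1/4$. Both are worse than $W_{\ins{idle}}$, so they are not recommended. An agent who is shown $y$ strictly prefers $S_y$ to every work arm. If the agent is not shown $y$, all earlier pulls were quiet. By \eqref{eq:deficit}, on each such history a work arm has mean at most $1/2$, with equality only if it is legal. Since the agent can secure $1/2$, an illegal instruction is recommended with probability zero. This completes the induction, and it shows that no payoff exceeds $3/5$.

Suppose that $n$ halts. Execute the sequence $\sigma$ of Lemma~\ref{lem:machine}(2) until a pull is loud, and then recommend $S_y$ through stage $|\sigma|+1$. This is IC. An agent who is recommended a work arm values it at $1/2$ and no arm higher. An agent who is recommended $S_y$ sees at most one share, and values doors at $1/3$.

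Call a run \emph{informed} if the mediator knows $h+h'$ and no door has won yet. Call it \emph{uninformed} if $h$ has not been shown and no door has been pulled. After stage $|\sigma|+1$, the informed runs are those that reached the stop. They have some probability $p>0$, and all other runs are uninformed.

Continue in rounds of two stages. At the first stage of a round, send every informed run to the winning door. Also select at random a set of uninformed runs of probability $u=3p/2$, or all of them if less remains, and send each to a uniformly random door. At the second stage recommend $S_y$ on the runs that lost. Unselected runs stay on $S_y$, and runs that have won stay on $Z_k$. The runs that lost are the informed runs of the next round. Their probability is $2u/3$, which equals $p$ until the uninformed runs are exhausted. So after finitely many rounds all runs have won.

The status of a run at each stage is independent of $(y,h,h',k)$. An agent who is recommended a door has been shown only $(y,h')$. Given these, the recommended door is uniform on both informed and uninformed runs. If these runs have probabilities $p'$ and $u\le3p'/2$, he wins with probability
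\[
\frac{p'+u/3}{p'+u}\ge\frac35,
\]
so he complies. An agent who is recommended $S_y$ values every door at no more than $1/2$, and he complies too.
\end{proof}

\subsection{Analysis of the mediator}

We return to an arbitrary instance and an arbitrary $w$. The constants in $O(\cdot)$ are now computable from the instance and $w$. They do not depend on $\nu$, $B$, $L$ or $\lambda$.

\begin{lemma}\label{lem:upper}
Take a policy with $N$ stages and a stage $t_0\le N$. Let $\nu$ be the distribution of the node at stage $t_0$. If $C(\sum_{t\ge t_0}z_t)\le B$, then $\LP(\nu,B)\ge U_t$ for all $t\le N$. In particular $\LP(\nu_0,B)\ge V(B)$.
\end{lemma}

\begin{proof}
Run the policy alongside the oracle, whose announcements it ignores. Let $\alpha(s,a)$ be the expected number of pulls of $a$ at node $s$ from stage $t_0$ on. Let $e$ be the distribution of the final node, and let $\xi=0$. Then \eqref{eq:bal} holds and $z^\alpha=\sum_{t\ge t_0}z_t$. The arm $a_t$ is known at the end, when the posterior is $q_d$. So $U_t\le\sum_se(s)\val(s)$.
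\end{proof}

\begin{lemma}\label{lem:short}
Each vertex of $\{(\alpha,e)\ge0:\eqref{eq:bal}\}$ consists of the expected pull counts and the terminal distribution of a deterministic rule started from $\nu$. From every node that it visits, the rule terminates within $\Lambda$ pulls in expectation. Moreover, in step 1 of $\mathrm{MED}$,
\[
e^0=e,\qquad\|z^0\|\le\Lambda,\qquad\|\xi^0\|=O(L),\qquad C(z^0+\xi^0)\le B.
\]
\end{lemma}

\begin{proof}
At a vertex, the columns of \eqref{eq:bal} that belong to positive variables are linearly independent. Let $X$ be the set of nodes that have a positive variable. By \eqref{eq:bal}, both $\nu$ and these columns are supported on $X$. So there are at most $|X|$ such columns, and each node of $X$ has exactly one positive variable. This defines a rule on $X$.

If the rule had a closed class in which it never terminates, a stationary distribution on that class would give a linear dependence among the columns. So it terminates almost surely from every node of $X$. Its expected counts solve \eqref{eq:bal} with the same columns, and hence equal the vertex.

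Start at any node of $X$, and take a shortest path to a node where the rule terminates or pulls an unsaturated arm. The record is constant along this path. So the path has fewer than $|O|$ transitions, each of probability at least $p_*$. The expected number of pulls until the rule terminates or the record changes is therefore at most $|O|p_*^{-|O|}$. The record changes at most $|A|L$ times. This gives the bound $\Lambda$, and with it $\|z^0\|\le\Lambda$.

A recession direction $(\alpha^1,e^1)\ge0$ solves \eqref{eq:bal} with $\nu=0$. Summing over the nodes gives $e^1=0$, so $\alpha^1$ is a stationary measure. The number of recorded samples never falls, and it rises at each pull of an unsaturated arm. Hence $\alpha^1$ uses only saturated arms. Such a pull leaves $d$ unchanged, and its reward has distribution $p_a(\cdot|\omega)$ for every $\omega$ in the support of $q_d$. Multiplying the equation for $(o,d)$ by $q_d(\omega)$ and summing over $d$ shows that $z^{\alpha^1}\in\mathcal K$. Thus
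\[
C(z^0+\xi^0)\le C(z^0+z^{\alpha^1}+\xi)\le B.
\]

Finally, write $\min_{\xi\in\mathcal K}C(z^0+\xi)$ in standard form, with one nonnegative variable for each term of \eqref{eq:cost} and with slack variables. The matrix depends only on the instance and $w$, and the right-hand side is linear in $z^0$. So every basic solution has norm $O(\|z^0\|)=O(L)$.
\end{proof}

\begin{lemma}\label{lem:impl}
Given $\epsilon,\beta\in(0,1)$, one can compute $L=O(\log\frac2{\epsilon\beta})$, $\lambda$, and $N_0=O(L^2/\beta)$ such that the following holds for all $\nu$ and $B$. Steps 2 and 3 of $\mathrm{MED}$ last at most $N_0$ stages. Their combined flow $z$ satisfies $C(z)\le B+\beta$. Every stage after the first $N_0$ stages of $\mathrm{MED}$ earns at least $\LP(\nu,B)-\epsilon/2$ in expectation.
\end{lemma}

\begin{proof}
Draw the successive rewards of each arm in advance. By Hoeffding's inequality, in every state the probability that the estimate of some arm from $L$ samples is wrong is at most $\rho=O(2^{-c'L})$, for a computable $c'>0$.

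\emph{The survey phase.} Let $z^{\rm sur}$ be its flow, conditional on its being chosen. By Lemma~\ref{lem:short} and Markov's inequality, a rule that uses the true oracle survives each block of $2\Lambda$ stages with conditional probability at most $1/2$. So it is cut off with probability at most $2^{-L}$, and the cut removes at most $\Lambda2^{-L}$ pulls in expectation. When all estimates are right, the real run coincides with this truncated run. Therefore
\[
\|z^{\rm sur}-z^0\|\le\Lambda2^{-L}+4\Lambda L\rho.
\]
Outside an event of probability $\rho+2^{-L}$, the mediator ends at the same node $s$ as the untruncated oracle run, and it can name an arm that attains $\val(s)$. By Lemma~\ref{lem:cost}(3) and $e^0=e$, later greedy stages earn at least $\LP(\nu,B)-\rho-2^{-L}$.

\emph{The switching phase.} Let $z^{\rm sw}$ be its flow, conditional on its being chosen. Write $\xi_\omega=\xi^0(\cdot,\cdot,\omega)$. Suppose that the state is $\omega$, that $\hat\omega=\omega$, and that $\xi_\omega\ne0$. Since $\xi^0\in\mathcal K$, the pair $(\hat o,a)$ has distribution $\xi_\omega/\|\xi_\omega\|$ at every repetition. After $w$ repetitions, $\hat o$ is the true observation. The number of repetitions, multiplied by $\lambda q(\omega)$, equals $\|\xi_\omega\|$ up to rounding. We account for the initial samples, the first $w$ repetitions, the rounding, and wrong estimates, and obtain
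\[
\|\lambda z^{\rm sw}-\xi^0\|\le\lambda\big(|A|L+2w+1\big)+\frac{2\rho\|\xi^0\|}{\min_\omega q(\omega)}.
\]
After this phase, greedy stages earn at least $\OPT-\rho$. Also $\OPT\ge\LP(\nu,B)$, because the latter is the expected reward of an arm chosen at the end of an oracle run.

Since $z=(1-\lambda)z^{\rm sur}+\lambda z^{\rm sw}$ and $\Lambda=O(L)$, the two estimates give
\[
\|z-z^0-\xi^0\|=O\big(\lambda L+L^2(\rho+2^{-L})\big).
\]
Take $L$ to be a large multiple of $\log\frac2{\epsilon\beta}$ and $\lambda$ a small multiple of $\beta/L$. Then this norm is at most $\beta$, and $\rho+2^{-L}\le\epsilon/2$. Lemmas~\ref{lem:cost}(2) and~\ref{lem:short} give $C(z)\le B+\beta$. The two phases last $O(L^2)$ and $O(L/\lambda)=O(L^2/\beta)$ stages respectively.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $K\ge8$ with $\frac{3}{5M}=\frac{12}{5K}\le\eta$. By Fact~\ref{fact}, it suffices to prove the following three claims.

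\medskip\noindent\textbf{Vanishing budgets.} \emph{If $n$ does not halt, $J_n$ has the innkeeper property and $\Vp(0^+)=V(0^+)=1$. If $n$ halts, then $\Vp(0^+)\le V(0^+)\le\eta$.}

Suppose that $n$ does not halt. Lemmas~\ref{lem:machine}(1) and~\ref{lem:yes} give the innkeeper property. Apply Lemma~\ref{lem:delay} with $t_0=3$ to the policy of Lemma~\ref{lem:yes} with $|\sigma|+6$ stages. The first two stages are free, $\chi_3=0$, and $C(z')\le Q$. For large $T$ we obtain a policy that costs at most $2Q$ with public stages, and whose last stage earns at least $1-Q$. Continue it greedily. Since $Q$ can be arbitrarily small, $\Vp(0^+)=1$.

Suppose that $n$ halts. By Lemmas~\ref{lem:machine}(3) and~\ref{lem:no}, $V(B)\le\eta+c_KB/\inf_N\delta_N$. Let $B\downarrow0$.

\medskip\noindent\textbf{No budget, hidden stages.} \emph{In $J_n^+$, $V(0)=1$ if $n$ halts, and $V(0)\le\eta$ otherwise.}

The first statement follows from Lemmas~\ref{lem:machine}(2) and~\ref{lem:yes}. The second follows from Lemma~\ref{lem:machine}(1) and Lemma~\ref{lem:no} with $B=0$, applied to each $N$.

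\medskip\noindent\textbf{No budget, public stages.} \emph{In $J_n'$, $\Vp(0)=1$ if $n$ halts, and $\Vp(0)\le\eta$ otherwise.}

This is Lemma~\ref{lem:public}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:med}]
(1) Take the parameters of Lemma~\ref{lem:impl}, and let $N\ge2N_0/\epsilon$. By Lemma~\ref{lem:cost}, $\mathrm{MED}$ is IC and has budget $B+\beta$. Its welfare is at least $\LP(\nu_0,B)-\epsilon$. Together with Lemma~\ref{lem:upper} this proves (1), and it shows that
\begin{equation}\label{eq:sandwich}
V(B)\le\LP(\nu_0,B)\le V(B+\beta)+\epsilon.
\end{equation}
If $B>0$, Lemma~\ref{lem:cost}(4) shows that $\LP(\nu_0,B)$ is within $\epsilon+\beta/B$ of $V(B)$.

(2) It suffices to prove the claim with $3\beta$ in place of $\beta$. Put
\[
m=N_0+1,\qquad T=\lceil2m^2/\beta\rceil,\qquad T'=\lceil T(1+B)/\beta\rceil,\qquad N_1=T'+m+T.
\]
Take any mediator that is IC with public stages and has budget $B$, and let $U$ be its welfare. Extend it greedily so that it has more than $T'$ stages. Summing \eqref{eq:improve} gives $\sum_{t=2}^{T'+1}\chi_t\le1+B$. So $\chi_{t_0}\le\beta/T$ for some $2\le t_0\le T'+1$.

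Let $\nu$ be the distribution of the node at stage $t_0$, and let $B'=\sum_{t\ge t_0}C(z_t)$. By subadditivity and Lemma~\ref{lem:upper}, $\LP(\nu,B')\ge U$. Replace the stages from $t_0$ on by $m$ stages of $\mathrm{MED}(B',L,\lambda)$, started from $\nu$. By Lemma~\ref{lem:impl}, the flow of these stages costs at most $B'+\beta$, and the last of them earns at least $U-\epsilon/2$. Now apply Lemma~\ref{lem:delay} and pad with greedy stages. The result has exactly $N_1$ stages, costs at most $B+3\beta$ with public stages, and earns at least $U-\epsilon/2$ at its last stage.

The number $N_1$ does not depend on the mediator we started from. By a finite linear program, find the policy with $N_1$ stages that maximizes $U_{N_1}$ subject to $\sum_tC(z_t)\le B+3\beta$. Continue it greedily. The maximum $U^*$ satisfies
\[
\Vp(B)-\epsilon/2\le U^*\le\Vp(B+3\beta),
\]
and the welfare is at least $\Vp(B)-\epsilon$ for all $N\ge2N_1/\epsilon$. If $B>0$, Lemma~\ref{lem:cost}(4) shows that $U^*$ is within $\epsilon+3\beta/B$ of $\Vp(B)$.
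\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(1) For each state $\omega$, choose among its optimal arms one with the highest prior mean, and call it $a(\omega)$. Let $(\alpha,e)$ describe the rule that pulls each chosen arm $L$ times and terminates. The oracle announces the distributions of all these arms, so the objective is $\OPT$. For a chosen arm $a$, the flow $z^\alpha$ gives weight $Lq(\omega)$ to $(a,\omega)$.

When $w=0$, every nonnegative vector is a circulation. Let $\xi$ give weight $R$ to each pair $(a(\omega),\omega)$. Compare a chosen arm $a$ with an alternative $a'$. Either $a'$ is strictly worse in some state with $a(\omega)=a$, or it is optimal in all such states, and then its prior mean is no higher. So $C(z^\alpha+\xi)=0$ for large $R$. Thus $\LP(\nu_0,0)\ge\OPT$ for every $L$, and \eqref{eq:sandwich} gives the claim.

(2) Take $J_n$ for an $n$ that does not halt. It has the innkeeper property, and $V(0)\le\eta$ by Lemmas~\ref{lem:machine}(1) and~\ref{lem:no}.

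(3) The optimal payment-free welfare for a given $N$ is computable. A computable bound on $N$ would therefore decide between $V(0)=1$ and $V(0)\le1/3$, contrary to Theorem~\ref{thm:main}.
\end{proof}

\end{document}
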